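# Continual Mean Estimation Under User-Level Privacy Needs Quadratic Memory or Secret Coins

Claude

*Autonomous unpublished manuscript*

**Abstract.** George, Ramesh, Singh and Tyagi gave a user-level differentially private (DP) algorithm that continually estimates the mean of a stream whose users arrive in any order. In $d$ dimensions it holds $d$ counters for every user. We determine how far this memory can be reduced by *transparent* algorithms, whose state, like theirs, is a deterministic function of the data and of published values. With $s$ bits of memory and $t$ samples from interleaved users, the error per coordinate must contain the term $\sqrt{d/(\varepsilon t)}\,s^{-1/4}$, capped at the error of naive noise addition. A new algorithm matches this bound up to logarithmic factors, given $\tilde\Omega(d/\varepsilon^2)$ bits and $\tilde\Omega(1/\varepsilon^2)$ users. In particular, for long streams with enough users, error $\tilde O(1/\sqrt t)$ takes $\tilde\Theta(d^2/\varepsilon^2)$ bits, although $\tilde O(d/\varepsilon^2)$ bits suffice with secret coins. The lower bound comes from an attack in which one user plants a fingerprint without changing the distribution of what the algorithm remembers between rounds.

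## 1 Introduction

A running average can be maintained with one counter per coordinate. The same is essentially true under differential privacy if each person contributes one sample. When people contribute repeatedly, the accurate algorithms first add up the samples of each user and then truncate these sums [LSA+21]. George, Ramesh, Singh and Tyagi [GRST22] carried this idea over to continual release with an arbitrary arrival order. Since any user may return at any time, their algorithm holds back a partial sum for every user. We ask how much of this storage is necessary.

### 1.1 Problem formulation and some heuristics

Suppose that $n$ users take turns for $m$ rounds, contributing $t=nm$ independent samples from a product distribution on $\{0,1\}^d$. We want an estimate of the mean under user-level $(\varepsilon,\delta)$-DP, and we measure its error per coordinate.

Adding Gaussian noise to the running sum takes $d$ counters and gives error $\tilde O(1/\sqrt t+m\sqrt d/(\varepsilon t))$. The $d$-dimensional algorithm of [GRST22, Section 4] improves this to
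$$\tilde O\Big(\frac1{\sqrt t}+\frac{\sqrt{dm}}{\varepsilon t}\Big),\tag{1}$$
but holds $nd$ counters. The cost comes from interleaving: if each user's samples arrived together, only one user's sum would be pending at a time.

A natural compromise is to pool the users into $K$ groups and treat each group as one user. This takes about $s=Kd$ bits and suggests a privacy error of $d/(\varepsilon\sqrt{st})$, which reaches the statistical error at $s=d^2/\varepsilon^2$. We show that this threshold is correct, and that pooling is optimal above it but not below it.

### 1.2 Summary of contributions

Call an algorithm *transparent* if all randomness that affects its state is published (Definition 2.1). This class contains the algorithm of [GRST22]. It also contains every algorithm that computes a deterministic summary of the stream and then applies an arbitrary randomized release to it.

> **Main result.** Let $n\ge\tilde\Omega(1/\varepsilon^2)$, $s\ge\tilde\Omega(d/\varepsilon^2)$ and $0<\delta\le(\varepsilon/dt)^2$. When users take turns, the optimal error of a transparent user-level $(\varepsilon,\delta)$-DP algorithm with $s$ bits of memory is, up to logarithmic factors,
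> $$\alpha^*(s)=\min\Bigg\{1,\ \frac1{\sqrt t}+\frac{\sqrt{dm}}{\varepsilon t}+\min\bigg\{\frac{m\sqrt d}{\varepsilon t},\ \frac{\sqrt d}{\sqrt{\varepsilon t}\;s^{1/4}}\bigg\}\Bigg\}.\tag{2}$$

The lower bound (Theorem 3.2) loses no logarithms. It holds for all $n,m,d,s$, includes pure DP, and needs accuracy at only one time. The algorithm (Theorem 4.1) releases continually and allows any arrival order.

For large $m$, the guarantee (1) therefore needs $\tilde\Omega(\min\{d/\varepsilon,\varepsilon n\}^2)$ bits. At $n=d/\varepsilon^2$ this is $\tilde\Omega(nd)$, so essentially all the counters of [GRST22] are needed. For example, take $n=m=d$ and constant $\varepsilon$. The optimal error is about $d^{-1}$ with $d^2$ counters, but about $d^{-3/4}$ with $\tilde O(d)$ counters.

Two further results complete the picture. If error is measured from the sample mean, then $\tilde\Omega(nd)$ bits are needed for every larger $n$ too, even when $d=1$ (Theorem 5.1). Also, transparency cannot be dropped from the lower bound, since a secret sketch achieves error $\tilde O(1/\sqrt t)$ with $\tilde O(d/\varepsilon^2)$ bits (Theorem 5.2).

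### 1.3 Prior Work

User-level mean estimation with a single release was studied in [LSA+21], and with continual release in [GRST22]. Later work improves the noise through matrix factorizations [KNRL26], [AAJ+26]. Where [KNRL26] exploits concentration, it retains the per-user withholding of [GRST22]. We know of no published memory lower bound for this problem.

That privacy can cost memory was shown under cryptographic assumptions in [DSWZ23]. The closest result to ours is due to Epasto, Lyu and Manurangsi [ELM26], who prove unconditional user-level bounds for distinct counting, quantiles and selection. Their bounds allow secret coins, and arise from having to remember which users are overactive across many releases. In our instance the samples are i.i.d., all users are equally active, and one release suffices. Noise lower bounds for particular sketches with public randomness appear in [DD25]. Transparent algorithms are a privacy analogue of the white-box streaming model [ABJ+22].

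Our lower bound builds on fingerprinting [BUV14], [DSS+15], and on the use of strong data processing [AG76] for estimation with limited information [Sha14], [BGM+16]. The idea of conveying a secret while leaving the observed process unchanged in law comes from Kyle's model of insider trading [Kyl85], from steganography [Cac98], and from posterior matching [SF11]. What we add is its use to amplify a fingerprint against bounded memory.

Our algorithm uses correlated sampling and randomized rounding, as in [GKM21], [ILPS22], together with propose-test-release [DL09]. Rounding is used in [CSV25] to save random bits, whereas we use it to save memory.

### 1.4 Organization

Section 2 sets up the model. Section 3 develops the lower bound, and Section 4 the matching algorithm. Section 5 treats the sample mean and secret coins, and Section 6 lists what remains open. The proofs are in the appendices.

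## 2 Preliminaries

### 2.1 Problem setup

The stream is $((x_t,u_t))_{t\in[T]}$, where $u_t\in[n]$ is the user contributing $x_t\in\{0,1\}^d$. The order $(u_t)$ is fixed in advance, and $M_t$ is the largest number of samples from one user up to time $t$. An order is *round-robin* if it consists of $m$ rounds, each containing every user once. In that case $X_{j,u}$ is the sample of user $u$ in round $j$, and $t=nm$.

For accuracy, the samples are i.i.d. from the product Bernoulli distribution $P_\mu$ with mean $\mu$. The *error* of an estimate $\hat\mu_t\in[0,1]^d$ is $\|\hat\mu_t-\mu\|/\sqrt d$, with the Euclidean norm. We write $\|V\|_{L^2}=(\mathbb E\|V\|^2)^{1/2}$. Throughout, $0<\varepsilon\le1$, information is in nats, $c$ and $C$ denote positive absolute constants, and tildes hide polylogarithmic factors.

**Definition 2.1.** A *transparent algorithm with $s\ge1$ bits* starts from a fixed state $Q_0$ and publishes a random message $Y_0$, its public coins. At time $t$ it does the following.

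1. It publishes a message $Y_t$, drawn with fresh coins from a distribution determined by $(Q_{t-1},x_t,u_t,Y_0,\dots,Y_{t-1})$.
2. It sets $Q_t\in\{0,1\}^s$ to a deterministic function of $(Q_{t-1},x_t,u_t,Y_0,\dots,Y_t)$.

The estimate $\hat\mu_t$ is a function of $Y_0,\dots,Y_t$.

Messages lie in standard Borel spaces, may be empty, and can be reread for free. Computation within a step is unrestricted. An algorithm *with secret coins* may also use unpublished coins in step 2.

### 2.2 Differential privacy

We use the adaptive definition of continual privacy [JRSS23], at the user level. Two laws $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for every event $E$.

**Definition 2.2.** Fix an order and a user $u$. A randomized adversary supplies each sample after seeing the messages so far. When $u$ arrives, it supplies a *left* and a *right* sample. Its view consists of its own coins and all messages. The algorithm is *user-level $(\varepsilon,\delta)$-DP* if, for all such choices, the view when the algorithm receives the left samples is $(\varepsilon,\delta)$-close to the view when it receives the right samples.

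If nothing is published before the last sample, this is the usual definition. It is also equivalent to the usual definition when $\delta=0$ [DMR+22].

The algorithm of [GRST22] is transparent. Its messages are its private medians and noisy partial sums, which are proved there to be jointly $\varepsilon$-DP. Its coordinatewise extension satisfies Definition 2.2 by concurrent composition [VW21].

We use basic adaptive composition and the Gaussian mechanism [DR14] in the following form.

**Lemma 2.3.** *Let $0<\varepsilon_0<1$, $\ell\ge1$ and $\|v-v'\|\le\eta$. Add independent Gaussian noise of standard deviation at least $2\sqrt\ell\,\eta/\varepsilon_0$ to each coordinate of $v$ and of $v'$. The resulting laws are $(\varepsilon_0,e^{-\ell})$-close.*

## 3 LOWER BOUND

We reach the attack in stages. Fix a round-robin order and $\mu\in[1/4,3/4]^d$. Define the score of a sample and of the stream by
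$$z(x)_i=\frac{x_i-\mu_i}{\mu_i(1-\mu_i)},\qquad Z=\sum_{j,u}z(X_{j,u}),$$
and put $\phi=\hat\mu_t-\mu$.

**A first attempt: an honest user.** In the usual fingerprinting argument, accuracy forces $\mathbb E\langle\phi,Z\rangle\approx d$ on average over $\mu$. Privacy limits each user's share of this correlation to about $\varepsilon\sqrt m\,\|\phi\|_{L^2}$. This gives the term $\sqrt{dm}/(\varepsilon t)$ and makes no use of memory.

**A second attempt: a biased user.** Let one user draw a fingerprint $\xi\sim N(0,I_d)$ and shift the mean of all its samples by about $\lambda\operatorname{sgn}(\xi)$. If the algorithm responded linearly, privacy would limit this user's share to $(\varepsilon/\lambda)\|\phi\|_{L^2}$. That is an improvement once $\lambda\gg1/\sqrt m$. However, the algorithm may notice the bias long before it learns $\xi$, for instance from the norm of a group sum. It can then discard the group.

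**Hiding the bias exactly.** Let $H_j$ be the *history* after round $j$: all messages so far, and the states at the ends of rounds $1,\dots,j$. Put $H_0=Y_0$. For $\lambda\in(0,1]$, let $\mathsf W_\lambda$ be the channel that maps $g\in\mathbb R^d$ to a vector with independent coordinates
$$x_i\sim\mathrm{Ber}\big(\mu_i+\tfrac\lambda4\operatorname{sgn}(g_i)\big).$$
It maps $N(0,I_d)$ to $P_\mu$.

> **Algorithm 1: the planting user $u$.**
> Draw $\xi\sim N(0,I_d)$. In each round $j$:
> 1. Let $\nu_j$ be the conditional law of $\xi$ given $H_{j-1}$, in the process defined so far.
> 2. Take a coupling of $\nu_j$ and $N(0,I_d)$ that minimizes mean squared distance. Draw $g_j$ from its conditional law given that the first component is $\xi$.
> 3. Contribute $X_{j,u}\sim\mathsf W_\lambda(g_j)$.
>
> All other users contribute independent samples from $P_\mu$.

Given the history, $g_j$ is exactly standard Gaussian, so the next round looks exactly honest. The entire history therefore has its honest law. An adversary can run this strategy because transparency lets it compute $H_{j-1}$.

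**Small memory keeps the fingerprint intact.** The correction $g_j-\xi$ only has to remove what the history has learned about $\xi$. The history holds about $ms/n$ bits about an average user's samples, and only a $\lambda^2$ fraction of that concerns $\xi$. Talagrand's inequality then bounds the correction. Moreover, the errors caused by the corrections are orthogonal across users and rounds. This leads to the following inequality (proof in Appendix B.1).

**Proposition 3.1.** *Consider a transparent user-level $(\varepsilon,\delta)$-DP algorithm with $s$ bits on a round-robin order, where $0\le\delta\le(\varepsilon/dt)^2$. For each $u$, let $\psi_u\in[-1,1]^d$ be any function of the other users' samples. Put $\kappa=1/\sqrt{8\pi}$ and $J=m^2s+4\varepsilon t$. For i.i.d. samples from $P_\mu$, with $\mu\in[1/4,3/4]^d$, and for every $\lambda\in(0,1]$,*
$$\kappa\,\mathbb E\langle\phi,Z\rangle\le\frac{2\varepsilon}{\lambda}\sum_{u=1}^n\Big(\|\phi-\psi_u\|_{L^2}+\frac2t\Big)+\lambda\sqrt J\,\|\phi\|_{L^2}.$$

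Taking $\psi_u=0$ and optimizing $\lambda$ gives our main theorem (proof in Appendix B.2).

**Theorem 3.2.** *Let $0\le\delta\le(\varepsilon/dt)^2$. On a round-robin order, every transparent user-level $(\varepsilon,\delta)$-DP algorithm with $s$ bits satisfies*
$$\sup_{\mu\in[1/4,3/4]^d}\frac{\|\hat\mu_t-\mu\|_{L^2}}{\sqrt d}\ge c\,\alpha^*(s),$$
*where $\alpha^*(s)$ is defined in (2).*

## 4 ALGORITHM

Pooling gives an error proportional to $s^{-1/2}$, while Theorem 3.2 only forces $s^{-1/4}$. We now show that the latter can be attained.

**Rounding blocks of coordinates.** Split the coordinates into blocks of size $b$, and round each block's mean using a public random partition at scale about $\sqrt{b/t}$ per coordinate. At this scale only a few rounded values are plausible for each block. A coarse summary of half the data identifies them, and this shortlist is never published. For the other half, we store only each group's inner products with the shortlisted points. In effect the dimension drops to $d/b$, and the quadratic cost drops to $(d/b)^2$. The difficulty is that the shortlist depends on the data, so we must check privately that its borderline members cannot affect the outcome.

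**Parameters.** Let $\beta$ be the failure probability, and let $\ell=\lceil C\ln(2dT/(\varepsilon\delta\beta))\rceil$ with $C$ sufficiently large. A *run* with block size $b$ processes two consecutive *halves* of $N$ arrivals each. It splits the coordinates into $\lceil d/b\rceil$ blocks of size at most $b$ and makes $\ell$ *trials* per block. Set
$$\varepsilon_0=\frac{\varepsilon}{\ell^2},\quad D=\ell\lceil d/b\rceil,\quad K_0=\Big\lceil\frac{32\ell^3}{\varepsilon_0^2}\Big\rceil,\quad K_1=DK_0,\quad\sigma^2=\frac{32b\ell^3}{N}.$$

Within a trial, all vectors are restricted to its block. The *candidates* are the vectors with coordinates in $\sigma\mathbb Z\cap[0,1]$. Each candidate $a$ receives an independent public standard Gumbel variable $\gamma_a$, and has score
$$f_a(x)=\gamma_a-\frac{\|a-x\|^2}{2\sigma^2}.$$

**Coarse and fine comparisons.** Public coins assign users independently and uniformly to $K=K_0$ groups in the first half, and to $K=K_1$ groups in the second. A group uses only its first $\lceil N/(2K)\rceil$ samples. The run is *full* if every group meets this quota, which depends only on the order and the public coins.

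Let $\bar x_k$ be the mean of group $k$, and let $\operatorname{clip}_\tau$ be the projection onto $[-\tau,\tau]$. We compare candidates $a,a'$ by
$$\frac1K\sum_{k=1}^K\operatorname{clip}_{\sqrt K}\Big(\frac{f_a(\bar x_k)-f_{a'}(\bar x_k)}{w(a,a')}\Big),\qquad w(a,a')=\max\Big\{1,\frac{\|a-a'\|}{8\sigma\sqrt{b\ell}}\Big\}.\tag{3}$$
Call this $G(a,a')$ for the first half and $F(a,a')$ for the second. Both are antisymmetric. Define
$$\operatorname{gap}(a)=\max_{a'}G(a',a),\qquad\mathcal L(r)=\{a:\operatorname{gap}(a)\le r\}.$$

**Checking the shortlist.** For $\theta\in[0,1]$, call the data *$\theta$-regular* if the following hold in every trial:

- (R1) $|\mathcal L(13+\theta)|\le\ell^2$;
- (R2) $\min_a\operatorname{gap}(a)\le2-\theta$;
- (R3) $|F(a,a')-\operatorname{gap}(a')+\operatorname{gap}(a)|\le4-3\theta$ for all $a,a'\in\mathcal L(13+\theta)$.

These conditions become stronger as $\theta$ grows. Let $\Theta$ be the supremum of the $\theta$ for which they hold, or $0$ if there is none.

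For $0$-regular data and $a\in\mathcal L(13)$, let $\operatorname{lead}(a)$ be the projection onto $[0,1]$ of $\min_{a'\in\mathcal L(13)\setminus\{a\}}F(a,a')$, where an empty minimum is $+\infty$. In all other cases put $\operatorname{lead}(a)=0$. By antisymmetry, at most one candidate in a trial has positive lead. We call it the *winner*. Let $V_i$ be the largest lead in trial $i$.

> **Algorithm 2: one run.**
> 1. During the first half, store the counts and sums of the $K_0$ groups.
> 2. In each trial, shortlist the $\ell^2$ candidates of smallest gap (all of them, if there are fewer), breaking ties in a fixed order.
> 3. During the second half, store the count of each of the $K_1$ groups and the inner product of its sum with each shortlisted candidate.
> 4. If the run is not full, say so and stop. Otherwise add independent $N(0,\ell^{-2})$ noise to each entry of $(\Theta,V_1,\dots,V_D)$.
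> 5. If the noisy $\Theta$ is at least $1/2$, publish the winner, if any, of each trial whose noisy $V_i$ is at least $1/2$. Otherwise publish no winners.
> 6. Estimate each block by its first published winner, or by $0$ if there is none.

**Continual release.** Divide time into epochs $(2N,4N]$, for $N=1,2,4,\dots$. Let $\Lambda$ be a sufficiently large constant power of $\ell$. In each epoch, perform a run for every power of two $b<2d$ with $\Lambda\lceil d/b\rceil^2\le\varepsilon^2s$. When the epoch ends, adopt the estimate of the full run with smallest $b$, if there is one. The resulting guarantee is proved in Appendix C.

**Theorem 4.1.** *Let $\delta,\beta\in(0,1)$ and $s\ge\Lambda d/\varepsilon^2$. This algorithm is transparent, uses at most $s$ bits, and is user-level $(\varepsilon,\delta)$-DP. For every order and every $\mu$, with probability at least $1-\beta$, at all times $t\le T$ with $t\ge\Lambda M_t/\varepsilon^2$,*
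$$\frac{\|\hat\mu_t-\mu\|}{\sqrt d}=\tilde O\Big(\frac1{\sqrt t}+\frac{\sqrt{dM_t}}{\varepsilon t}+\frac{\sqrt d}{\sqrt{\varepsilon t}\;s^{1/4}}\Big).$$

For a round-robin order, $t/M_t=n$. Take $T=t$ and $\beta=1/t$, and use the best of this algorithm, naive noise addition, and a constant estimate. The root mean squared error is then $\tilde O(\alpha^*(s))$, which proves the main result.

## 5 EXTENSIONS

**Distance from the sample mean.** When $n>d/\varepsilon^2$, the statistical error hides the privacy error in (1). The analysis in [GRST22] controls the two separately. After $m$ rounds, with $m$ a power of two, it gives error $\tilde O(\sqrt{dm}/(\varepsilon t))$ relative to the sample mean $\bar x$. Our attack also bounds this quantity (proof in Appendix B.3).

**Theorem 5.1.** *In the setting of Theorem 3.2, take $\mu=(1/2,\dots,1/2)$ and put $\alpha=\|\hat\mu_t-\bar x\|_{L^2}/\sqrt d$. Then*
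$$\alpha+\frac{\sqrt m}{t}\ge c\min\Big\{\frac1{\sqrt t},\ \frac{m\sqrt d}{\varepsilon t},\ \frac d{\varepsilon\sqrt{st}}\Big\}.$$
*In particular, suppose that $\alpha\le L\sqrt{dm}/(\varepsilon t)$, where $L\ge1$, $m\ge CL^2$ and $n\ge CL^2d/\varepsilon^2$. Then $s=\Omega(nd/L^2)$.*

The last term in the minimum is the error of pooling. For $d=1$ and constant $\varepsilon$, the theorem says that the privacy error of the main algorithm of [GRST22] requires $\tilde\Omega(n)$ bits from any transparent algorithm.

**Secret coins.** A secret linear sketch can monitor the norm of a group's sum without storing the sum. The planting user cannot adapt to a sketch that it does not know. Combining norm sketches [AMS99], used for private clipping in [BGK+21], with iterative recentering [BDKU20] gives the following (proof in Appendix D).

**Theorem 5.2.** *For $\delta,\beta\in(0,1)$, there is a user-level $(\varepsilon,\delta)$-DP algorithm with secret coins that uses $\tilde O(d/\varepsilon^2)$ bits. For every order and every $\mu$, with probability at least $1-\beta$, its error is $\tilde O(1/\sqrt t)$ at all times with $t/M_t\ge\tilde\Omega(d/\varepsilon^2)$.*

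## 6 DISCUSSION

The per-user state in [GRST22] is not an artifact of withholding. When users interleave, any transparent algorithm with the same accuracy needs memory quadratic in $\min\{d/\varepsilon,\varepsilon n\}$ on long streams.

Our matching algorithm has limitations that the lower bound does not share. It needs $\delta>0$, $\tilde\Omega(d/\varepsilon^2)$ bits and $\tilde\Omega(1/\varepsilon^2)$ users, and we do not claim that (2) is tight outside this range. Its running time and its number of public coins are exponential in $b$. Whether an efficient transparent algorithm attains the $s^{-1/4}$ rate remains open.

## A Useful Inequalities

**Lemma A.1 ([Tal96]).** *For a law $\nu$ on $\mathbb R^d$, an optimal coupling of $\xi\sim\nu$ and $g\sim N(0,I_d)$ satisfies $\mathbb E\|\xi-g\|^2\le2\,\mathrm{KL}(\nu\,\|\,N(0,I_d))$.*

Optimal couplings can be chosen measurably in $\nu$ [Vil09, Corollary 5.22], so Algorithm 1 is well defined. The next two lemmas are standard in kind. We prove the versions that we need.

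**Lemma A.2.** *Let $g\sim N(0,I_d)$ and $x\sim\mathsf W_\lambda(g)$.*

1. *$\mathbb E[g\mid x]=\kappa\lambda z(x)$.*
2. *If $V-g-x$ is a Markov chain, then $\mathbb E\|\mathbb E[V\mid x]-\mathbb EV\|^2\le\frac{\lambda^2}3\mathbb E\|V\|^2$.*
3. *If $g-x-U$ is a Markov chain, then $I(g;U)\le\lambda^2I(x;U)$.*

*Proof.* The pairs $(g_i,x_i)$ are independent. Each has density $1+\frac\lambda4\operatorname{sgn}(g_i)z(x)_i$ relative to the product of its marginals. Part 1 follows from $\mathbb E|g_i|=\sqrt{2/\pi}$.

For part 2 we may take $V$ scalar. Let $\chi_S(x)=\prod_{i\in S}(x_i-\mu_i)/\sqrt{\mu_i(1-\mu_i)}$ and $\rho_i=\lambda/(4\sqrt{\mu_i(1-\mu_i)})\le\lambda/\sqrt3$. Then
$$\mathbb E[V\chi_S(x)]=\Big(\prod_{i\in S}\rho_i\Big)\,\mathbb E\Big[V\prod_{i\in S}\operatorname{sgn}(g_i)\Big].$$
Square and sum over $S\ne\emptyset$, using Parseval's identity on the left and Bessel's inequality on the right.

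For part 3, first let $d=1$ and $p=\mathbb P(x=1\mid U)$. The $\chi^2$-divergence of the conditional law of $g$ from $N(0,1)$ is
$$\frac{\lambda^2(p-\mu)^2}{16\mu^2(1-\mu)^2}\le\frac{16}9\lambda^2(p-\mu)^2\le\lambda^2\,\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(\mu)),$$
by Pinsker's inequality. Since $\mathrm{KL}\le\chi^2$, averaging over $U$ proves the claim. For general $d$,
$$I(g;U)=\sum_iI(g_i;U,g_{<i})\le\lambda^2\sum_iI(x_i;U,g_{<i})\le\lambda^2\sum_iI(x_i;U,x_{<i})=\lambda^2I(x;U).$$
Both inequalities use that, given $(x,U)$, the $g_i$ are independent and the law of $g_i$ depends only on $x_i$. ∎

**Lemma A.3.** *Let $P,P'$ be $(\varepsilon,\delta)$-close, with expectations $\mathbb E,\mathbb E'$. If $\mathbb E'A=0$ and $\mathbb EA^2,\mathbb E'A^2\le B^2$, then $\mathbb EA\le2\varepsilon\sqrt{\mathbb E'A^2}+2B\sqrt\delta$.*

*Proof.* The measure $(P-e^\varepsilon P')_+$ is dominated by $P$ and has mass at most $\delta$. By Cauchy–Schwarz, $\mathbb EA_+\le e^\varepsilon\mathbb E'A_++B\sqrt\delta$. Likewise $\mathbb E'A_-\le e^\varepsilon\mathbb EA_-+B\sqrt\delta$. Since $\mathbb E'A_+=\mathbb E'A_-$, we get $\mathbb EA\le\sinh(\varepsilon)\,\mathbb E'|A|+2B\sqrt\delta$. ∎

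**Lemma A.4.** *Let $e_1,\dots,e_K$ be independent, with $\mathbb E\exp(ye_k)\le\exp(vy^2/2)$ for all real $y$. If $\tau^2\ge32v\ln(2K)$ and $\Delta>0$, then*
$$\mathbb P\Big(\frac1K\sum_k\operatorname{clip}_\tau(\Delta+e_k)<\min\Big\{\frac\Delta2,\frac\tau4\Big\}\Big)\le4\exp\Big(-\frac{K\Delta^2}{32v}\Big).$$

*Proof.* Put $h=\max\{\tau/4,\Delta/2\}$ and $\rho=\tau/(4h)\le1$. For all real $y$,
$$\operatorname{clip}_\tau(\Delta+y)\ge\rho\,\big(\Delta+y-4(|y|-h)_+\big).$$
If $\rho=1$, this follows from $(\Delta+y-\tau)_+\le(|y|-h)_+$. Otherwise $h=\Delta/2$ and $\rho=\tau/(2\Delta)$. The right side is then at most $\min\{\Delta+y,\tau\}$ for $|y|\le\Delta$, negative for $y>\Delta$, and at most $-\tau$ for $y<-\Delta$.

Let $p=\exp(-K\Delta^2/(32v))$. The average of the $e_k$ is below $-\Delta/4$ with probability at most $p$. Also,
$$\mathbb E\exp\big(\tfrac hv(|e_k|-h)_+\big)\le1+2\exp(-h^2/(2v))\le1+1/K.$$
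So the average of the $(|e_k|-h)_+$ exceeds $\Delta/16$ with probability at most $3\exp(-Kh\Delta/(16v))\le3p$. Outside these two events, the clipped average is at least $\rho\Delta/2=\min\{\Delta/2,\tau/4\}$. ∎

## B Lower bound: Planting a fingerprint

### B.1 Proof of Proposition 3.1

Write $\mathbb P$ for the honest process and $\mathbb P^u$ for the process in which user $u$ follows Algorithm 1. Unmarked expectations and mutual informations refer to $\mathbb P$. Let $X_j$ denote the samples of round $j$, $X$ all samples, and $Y$ all messages.

*Step 1: The history has its honest law.* Under $\mathbb P^u$, given $H_{j-1}$, we have $g_j\sim N(0,I_d)$, and hence $X_j\sim P_\mu^{\otimes n}$. In both processes, $H_j$ is generated from $(H_{j-1},X_j)$ by the same kernel, using fresh coins. By induction,
$$(H_{j-1},X_j,H_j)\text{ has the same law under }\mathbb P^u\text{ and }\mathbb P.\tag{4}$$
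Moreover, under $\mathbb P^u$ and given $H_{j-1}$,
$$\xi-g_j-X_{j,u}-H_j\text{ is a Markov chain.}\tag{5}$$

*Step 2: The history holds little information.* Put $I_u=\sum_jI(X_{j,u};H_j\mid H_{j-1})$. The samples within a round are independent given $H_{j-1}$, and $H_m$ consists of $Y$ and $m$ states. Therefore
$$\sum_uI_u\le\sum_jI(X_j;H_j\mid H_{j-1})\le I(X;H_m)\le ms+I(X;Y).$$

Let $X^u$ denote the samples of user $u$, and $X^{-u}$ the rest. By independence, $I(X;Y)\le\sum_uI(X^u;Y\mid X^{-u})$. Fix $X^{-u}$. Let $P_x$ be the law of $Y$ given $X^u=x$, and let $\bar P$ be its average over $x$. For the event $E=\{dP_x/d\bar P>e^{2\varepsilon}\}$, privacy gives
$$P_x(E)\le e^\varepsilon\bar P(E)+\delta\le e^{-\varepsilon}P_x(E)+\delta,$$
so $P_x(E)\le2\delta/\varepsilon$. We always have $dP_x/d\bar P\le1/\mathbb P(X^u=x)$, and $X^u$ has entropy at most $md$. Hence $I(X^u;Y\mid X^{-u})\le2\varepsilon+2\delta md/\varepsilon\le4\varepsilon$. It follows that
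$$m\sum_uI_u\le J.\tag{6}$$

*Step 3: The corrections are small.* By (4), (5) and Lemma A.2(3), round $j$ adds at most $\lambda^2I(X_{j,u};H_j\mid H_{j-1})$ to the mutual information between $\xi$ and the history under $\mathbb P^u$. This mutual information starts at zero, so it never exceeds $\lambda^2I_u$. Applying Lemma A.1 given $H_{j-1}$ and averaging,
$$\mathbb E^u\|\xi-g_j\|^2\le2\lambda^2I_u.$$

Define a function of $(H_{j-1},X_{j,u})$ by
$$r_{j,u}=\mathbb E^u[\xi-g_j\mid H_{j-1},X_{j,u}]-\mathbb E^u[\xi-g_j\mid H_{j-1}].$$
Parts 1 and 2 of Lemma A.2, together with (4), give
$$\mathbb E^u[\xi\mid H_{j-1},X_{j,u}]-\mathbb E^u[\xi\mid H_{j-1}]=\kappa\lambda z(X_{j,u})+r_{j,u},\qquad\mathbb E\|r_{j,u}\|^2\le\lambda^4I_u.\tag{7}$$

Now evaluate all these functions in the single honest process. There, $X_{j,u}$ is independent of $H_{j-1}$, the earlier rounds and the other samples of round $j$, taken together. Given these variables, $r_{j,u}$ has mean zero, while every other $r_{j',u'}$ with $j'\le j$ is determined. The $r_{j,u}$ are therefore orthogonal. By (6) and (7), their sum $R$ satisfies
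$$\|R\|_{L^2}\le\lambda^2\sqrt J.\tag{8}$$

*Step 4: The estimate carries the fingerprint.* Put $\phi_j=\mathbb E[\phi\mid H_j]$ and $\xi_j=\mathbb E^u[\xi\mid H_j]$, so that $\xi_0=0$. By (4), $\phi_j$ is also the conditional expectation under $\mathbb P^u$. Then
$$\begin{aligned}
\mathbb E^u\langle\phi,\xi\rangle&=\sum_j\mathbb E^u\langle\phi_j,\xi_j-\xi_{j-1}\rangle=\sum_j\mathbb E^u\langle\phi_j,\xi-\xi_{j-1}\rangle\\
&=\sum_j\mathbb E\langle\phi_j,\kappa\lambda z(X_{j,u})+r_{j,u}\rangle=\sum_j\mathbb E\langle\phi,\kappa\lambda z(X_{j,u})+r_{j,u}\rangle.
\end{aligned}$$
The third equality uses (5), (7) and (4). The fourth holds because, in the honest process, $H_m$ is independent of $X_j$ given $H_j$. Summing over $u$ and using (8),
$$\sum_u\mathbb E^u\langle\phi,\xi\rangle\ge\kappa\lambda\,\mathbb E\langle\phi,Z\rangle-\lambda^2\sqrt J\,\|\phi\|_{L^2}.\tag{9}$$

*Step 5: Privacy limits the fingerprint.* Consider the following adversary for user $u$. It draws the other users' samples and the right samples of $u$ independently from $P_\mu$. It generates the left samples by Algorithm 1, computing the states from the left stream and the messages that it sees. This is the only step that uses transparency. We fix versions of the conditional laws, so that the strategy is defined on every history.

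The left experiment is $\mathbb P^u$. In the right experiment, the samples received and the messages have their honest joint law and are independent of $\xi$.

Let $A=\langle\phi-\psi_u,\xi\rangle$, which is a function of the view. On the left its mean is $\mathbb E^u\langle\phi,\xi\rangle$, since $\psi_u$ is independent of $\xi$. On the right it has mean zero and second moment $\|\phi-\psi_u\|_{L^2}^2$. In both experiments $|A|\le2\sqrt d\,\|\xi\|$. Lemma A.3 with $B=2d$ gives
$$\mathbb E^u\langle\phi,\xi\rangle\le2\varepsilon\|\phi-\psi_u\|_{L^2}+4\varepsilon/t.$$
Combining this with (9) proves the proposition. ∎

### B.2 Proof of Theorem 3.2

Draw the coordinates of $\mu$ independently with density $4\cos^2(2\pi(y-1/2))$ on $[1/4,3/4]$. This density vanishes at the endpoints and has Fisher information $16\pi^2$. Let $p$ be the joint density. In this proof, expectations include $\mu$, and $\Phi^2=\mathbb E\|\phi\|^2$.

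Integration by parts, as in the van Trees inequality, gives $\mathbb E\langle\phi,Z+\nabla\ln p(\mu)\rangle=d$. Hence
$$d\le\mathbb E\langle\phi,Z\rangle+4\pi\sqrt d\,\Phi.\tag{10}$$
We bound $\mathbb E\langle\phi,Z\rangle$ in three ways. The first two are standard.

*The statistical term.* Since $\mathbb E\|Z\|^2\le16td/3$, Cauchy–Schwarz and (10) give $\Phi\ge\frac1{15}\sqrt{d/t}$.

*The privacy term.* Fix $\mu$ and $u$, and let the left and right samples of $u$ be independent and honest. Take $A=\langle\phi,\sum_jz(X_{j,u})\rangle$, with the scores computed from the left samples. Lemma A.3 with $B=4md$ bounds its mean on the left by $5\varepsilon\sqrt m\,\|\phi\|_{L^2}+8\varepsilon m/t$.

We have $m/t\le\sqrt{m/t}\le15\sqrt m\,\Phi$. Summing over $u$ and averaging over $\mu$ gives $\mathbb E\langle\phi,Z\rangle\le C\varepsilon n\sqrt m\,\Phi$. By (10),
$$\Phi/\sqrt d\ge c\min\{1,\sqrt{dm}/(\varepsilon t)\}.$$

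*The memory term.* Apply Proposition 3.1 with $\psi_u=0$, average over $\mu$, and use $1/t\le15\Phi$. This gives
$$\mathbb E\langle\phi,Z\rangle\le C\Phi\,\big(\varepsilon n/\lambda+\lambda\sqrt J\big).$$
For $\lambda=\min\{1,\sqrt{\varepsilon n}\,J^{-1/4}\}$, the bracket is at most $2\varepsilon n+2(\varepsilon n\sqrt J)^{1/2}$. Furthermore,
$$\varepsilon n\sqrt J\le\varepsilon t\sqrt s+2\varepsilon n\sqrt{\varepsilon t}\le2\varepsilon t\sqrt s+\varepsilon^2n^2.$$
So (10) yields $d\le C\Phi\,(\sqrt d+\varepsilon n+\sqrt{\varepsilon t}\,s^{1/4})$, that is,
$$\frac\Phi{\sqrt d}\ge c\min\Big\{1,\ \frac{m\sqrt d}{\varepsilon t},\ \frac{\sqrt d}{\sqrt{\varepsilon t}\;s^{1/4}}\Big\}.$$

The largest of the three lower bounds is at least $c\,\alpha^*(s)$, and the supremum over $\mu$ is at least the average. ∎

### B.3 Proof of Theorem 5.1

We may assume that $\alpha\le1/(4\sqrt t)$. Here $Z=4t(\bar x-\mu)$ and $\|\bar x-\mu\|_{L^2}=\frac12\sqrt{d/t}$. Consequently,
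$$\mathbb E\langle\phi,Z\rangle\ge d-\alpha\sqrt d\cdot2\sqrt{td}\ge d/2,\qquad\|\phi\|_{L^2}\le\sqrt{d/t}.$$

Take $\psi_u=\frac1t\sum_j\sum_{v\ne u}(X_{j,v}-\mu)$. Then $\|\phi-\psi_u\|_{L^2}\le\sqrt d\,(\alpha+\sqrt m/(2t))$, and Proposition 3.1 gives
$$\frac{\kappa d}2\le\frac{5\varepsilon n\sqrt d}\lambda\Big(\alpha+\frac{\sqrt m}t\Big)+\lambda\sqrt{\frac{Jd}t}.$$

Choose $\lambda=\min\{1,\frac\kappa4\sqrt{td/J}\}$. The last term is at most $\kappa d/4$, so $\alpha+\sqrt m/t\ge\kappa\lambda\sqrt d/(20\varepsilon n)$. Since $J=m^2s+4\varepsilon t$ and $\varepsilon\le1\le d$, we have $\lambda\ge c\min\{1,\sqrt{td/s}/m\}$. This proves the first claim.

Under the hypotheses of the second claim, $\alpha+\sqrt m/t\le2L\sqrt{dm}/(\varepsilon t)$. For large $C$, this is smaller than $c$ times either of the first two terms in the minimum. So it is at least $cd/(\varepsilon\sqrt{st})$, which gives $s=\Omega(nd/L^2)$. ∎

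## C Algorithm: Proof of Theorem 4.1

There are at most $\ell$ epochs and at most $\ell$ runs per epoch. We choose the constant in $\ell$ so that $\ell$ exceeds every absolute constant needed below, and so that $T,d,K_1,1/\delta,1/\beta\le e^{\ell/100}$.

**Memory.** The gaps and shortlists can be recomputed from the first-half sums and the public coins. When (R1) holds, $\mathcal L(13+\theta)$ is contained in the shortlist. The difference $f_a(x)-f_{a'}(x)$ depends on $x$ only through $\langle a-a',x\rangle$. Hence the stored values determine $\Theta$ and all leads.

Each stored inner product is $\sigma$ times an integer of $O(\ell)$ bits. A run therefore uses
$$O\big(\ell(K_0d+K_1D\ell^2)\big)=\ell^{O(1)}\big(d+\lceil d/b\rceil^2\big)/\varepsilon^2$$
bits. For large enough $\Lambda$, all runs of an epoch fit in $s$ bits. The state is determined by the data and the public coins, so the algorithm is transparent.

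**Privacy.** Fix arbitrary public coins, a full run, and two inputs that differ in one user. Primes on gap, lead, $\mathcal L$, $F$, $V_i$ and $\Theta$ refer to the second input. The user affects one group in each half. So each gap changes by at most $\eta_0=2/\sqrt{K_0}<1/4$, and each value of $F$ by at most $\eta_1=2/\sqrt{K_1}\le\eta_0$.

*The regularity score is stable.* Suppose that the first input is $\theta$-regular, with $\theta\ge\eta_0$. Then $\mathcal L'(13+\theta-\eta_0)\subseteq\mathcal L(13+\theta)$. The left sides of (R2) and (R3) change by at most $\eta_0$ and $3\eta_0$, respectively. So the second input is $(\theta-\eta_0)$-regular. By symmetry, $|\Theta-\Theta'|\le\eta_0$.

*The leads are stable on regular inputs.* Suppose that both inputs are $0$-regular and that $\operatorname{lead}(a)>0$. By (R2), some $a_0$ has gap at most $2$. Since $F(a,a_0)\ge0$, (R3) gives $\operatorname{gap}(a)\le6$. Thus $\operatorname{gap}'(a)\le7$ and $a\in\mathcal L'(13)$. Take any $a'\in\mathcal L'(13)\setminus\{a\}$.

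- If $a'\in\mathcal L(13)$, then $F'(a,a')\ge\operatorname{lead}(a)-\eta_1$.
- Otherwise $\operatorname{gap}'(a')\ge12$, and (R3) gives $F'(a,a')\ge12-7-4=1$.

Hence $\operatorname{lead}'(a)\ge\operatorname{lead}(a)-\eta_1$. By symmetry, every lead changes by at most $\eta_1$. In particular $|V_i-V_i'|\le\eta_1$, and the winners of trial $i$ agree whenever $\max\{V_i,V_i'\}\ge1/4$.

*The release is private.* Except with probability $(D+1)e^{-\ell^2/32}$, all noise variables are below $1/4$. If $\Theta,\Theta'<1/4$, then on this event neither input publishes a winner.

Otherwise both inputs are $0$-regular. The two vectors in step 4 are then at distance at most $\sqrt{\eta_0^2+D\eta_1^2}=\sqrt{8/K_0}\le\varepsilon_0/(2\ell^{3/2})$. By Lemma 2.3, their noisy versions are $(\varepsilon_0,e^{-\ell})$-close. When all noise variables are below $1/4$, only trials with a common winner can publish. On that event, the output is the same function of the noisy vector for both inputs.

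Each run is therefore $(\varepsilon_0,2e^{-\ell})$-DP, for every value of the public coins. A run uses only its own epoch and publishes only when that epoch ends. Adaptive composition over at most $\ell^2$ runs gives Definition 2.2.

**Utility.** Fix the group assignments of a full run, and fix a trial. Let $a^*$ maximize $f_a(\mu)$, and put $\Delta(a)=f_{a^*}(\mu)-f_a(\mu)$.

*Few candidates are competitive.* Let $p_a\propto\exp(-\|a-\mu\|^2/(2\sigma^2))$ sum to one. The variables $E_a=e^{-\gamma_a}/p_a$ are independent exponentials with rates $p_a$, and $\Delta(a)=\ln(E_a/E_{a^*})$. Their minimum $E_{a^*}$ is at most $\ell$, except with probability $e^{-\ell}$.

The number of $a$ with $E_a\le\ell e^i$ is a sum of independent indicators with mean at most $\ell e^i$. It exceeds $3\ell e^i$ with probability at most $\exp(-\ell e^i)$. So, except with probability $O(e^{-\ell})$,
$$|\{a:\Delta(a)\le i\}|\le3\ell e^i\quad\text{for all integers }i\ge1.\tag{11}$$

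There are at most $e^{b\ell}$ candidates, and a fixed one lies within $\sigma\sqrt b$ of $\mu$. Except with probability $O(e^{-\ell})$, its Gumbel variable is at least $-\ell$ and all Gumbel variables are at most $2b\ell$. Then $f_{a^*}(\mu)\ge-2b\ell$, and
$$\|a-\mu\|^2\le2\sigma^2\big(4b\ell+\Delta(a)\big)\quad\text{for all }a.\tag{12}$$

Finally, the probability that $\Delta(a)\ge2$ for all $a\ne a^*$ is
$$\sum_a\frac{p_a}{p_a+e^2(1-p_a)}\ge e^{-2}.$$
Call such a trial *decisive*. A block has no decisive trial with probability at most $e^{-\ell/8}$.

*The comparisons are accurate.* Fix Gumbel variables satisfying (11) and (12). The argument of the clip in (3) is
$$\frac{\Delta(a')-\Delta(a)}{w(a,a')}+e_k,\qquad e_k=\frac{\langle a-a',\bar x_k-\mu\rangle}{\sigma^2w(a,a')}.$$
The $e_k$ are independent. By Hoeffding's lemma they satisfy the moment hypothesis of Lemma A.4 with $v=32b\ell K/(\sigma^2N)=K/\ell^2$.

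Call $a$ *near* if $\Delta(a)\le\ell$, and *far* otherwise. For two near candidates, (12) gives $w=1$, and $|\Delta(a')-\Delta(a)|\le\ell\le\sqrt K/2$. Except with probability $2Ke^{-\ell^2/8}+2e^{-\ell^2/32}$, no term is clipped and the average of the $e_k$ is at most $1/4$ in absolute value. There are at most $e^{4\ell}$ such pairs. So, except with probability $e^{-\ell}$,
$$G(a,a')\text{ and }F(a,a')\text{ are within }\tfrac14\text{ of }\Delta(a')-\Delta(a)\quad\text{for all near }a,a'.\tag{13}$$

Next let $\Delta(a)\le15$ and let $a'$ be far. By (12), $w(a,a')\le\sqrt{\Delta(a')/\ell}$. The mean of the argument of the clip is therefore at least $\frac12\sqrt{\ell\Delta(a')}$. By Lemma A.4,
$$\mathbb P\big(G(a,a')<15\big)\le4\exp\big(-\ell^3\Delta(a')/128\big).$$
Summing with the help of (11), except with probability $e^{-\ell}$,
$$G(a,a')\ge15\quad\text{whenever }\Delta(a)\le15\text{ and }a'\text{ is far}.\tag{14}$$

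*The run succeeds.* Compare each candidate with $a^*$. By (13) and (14), every candidate with $\Delta(a)>15$ has gap greater than $14$. They also show that $|\operatorname{gap}(a)-\Delta(a)|\le1/4$ whenever $\Delta(a)\le15$. Together with (11) and (13), this verifies (R1)–(R3) for $\theta=1$.

When these events hold in every trial, $\Theta=1$, and $a^*$ has lead $1$ in every decisive trial. If all noise variables are at most $1/4$ in absolute value, each block with a decisive trial publishes a winner. Every winner has $\Delta(a)\le15$, so (12) gives $\|a-\mu\|^2\le10b\ell\sigma^2$ on its block. Summing over blocks, the error of the run is $O(\ell^2\sqrt{b/N})$. By a union bound, this holds for all full runs with probability at least $1-\beta/2$.

*A suitable run is full.* The load of a group is a sum of independent variables in $[0,M_{4N}]$, with total mean $N/K$. If $N\ge8\ell K_1M_{4N}$, the Chernoff bound shows that the group misses its quota with probability at most $e^{-\ell}$. So all runs satisfying this inequality are full, with probability at least $1-\beta/2$.

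At a time $t$ as in the theorem, the last completed epoch has $4N\le t<8N$. Put
$$k=\Big\lfloor\min\Big\{\varepsilon\sqrt{s/\Lambda},\ \frac{\varepsilon^2t}{\Lambda M_t}\Big\}\Big\rfloor\ge1,$$
and let $b\ge1$ be the least power of two with $b\ge d/k$. Then $\lceil d/b\rceil\le k$. The run with this $b$ was therefore performed, and for large enough $\Lambda$ it satisfies $N\ge8\ell K_1M_t$. The selected run has block size at most
$$b=\tilde O\Big(1+\frac{dM_t}{\varepsilon^2t}+\frac d{\varepsilon\sqrt s}\Big).$$
Substituting into $O(\ell^2\sqrt{b/N})$ completes the proof. ∎

## D Secret coins: Proof of Theorem 5.2

We use the following fact from [AMS99]. There is a linear sketch with $O(\ell)$ rows of signs, described by $O(\ell\log(2d))$ random bits, that estimates the norm of any fixed vector in $\mathbb R^d$ within a factor $2$, except with probability $e^{-\ell}$.

Keep $\ell$, $\varepsilon_0$ and the epochs of Section 4, skipping epochs with $2N<\ell$. Cut an epoch into $\ell$ segments of length $N'=\lfloor2N/\ell\rfloor$, ignoring any remainder. Public coins assign users to $K=\lceil\ell^3d/\varepsilon_0^2\rceil$ groups, each with quota $q=\lceil N'/(2K)\rceil$ per segment. Set
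$$\rho=\sqrt{d\ell/(Kq)},\qquad r_i=2^{-i}\sqrt d+4\rho,\qquad\tau_i=qr_i+\sqrt{qd\ell}.$$

Segment $i=0,\dots,\ell-1$ starts with a published center $y_i$, where $y_0=0$, and draws a fresh secret sketch. A group accepts a sample if the sketch estimates the norm of its resulting sum of centered samples $x-y_i$ to be at most $2\tau_i$. It closes at its first refusal or when it meets its quota.

At the end of the segment, let $S$ be the sum of all accepted centered samples. Publish
$$y_{i+1}=y_i+\frac{S+\zeta}{Kq},$$
where $\zeta$ has independent Gaussian coordinates of standard deviation $16\sqrt\ell\,\tau_i/\varepsilon_0$. The epoch's estimate is $y_\ell$, projected onto $[0,1]^d$.

**Memory.** By linearity it suffices to store the seed, the total uncentered sum, and each group's count and uncentered sketch. This takes $\tilde O(d+K)$ bits.

**Privacy.** Nothing is published during a segment, so its samples are independent of its sketch. For a fixed sketch, changing one user affects only that user's group. Except with probability $2Te^{-\ell}$, the sketch is accurate on all prefix sums of this group in both inputs. The group's accepted sum then has norm at most $4\tau_i$, so $S$ changes by at most $8\tau_i$. By Lemma 2.3, the segment is $(\varepsilon_0,(2T+1)e^{-\ell})$-DP. Compose over at most $\ell^2$ segments.

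**Utility.** If $t/M_t\ge\tilde\Omega(d/\varepsilon^2)$, then every group receives at least $q$ samples in each segment of the last completed epoch, by the Chernoff bound used in Appendix C.

Suppose inductively that $\|y_i-\mu\|\le r_i$. By Hoeffding's inequality, all centered prefix sums of at most $q$ samples have norm at most $\tau_i$. An accurate sketch therefore refuses nothing. The mean of the $Kq$ accepted samples is within $\rho$ of $\mu$. A Gaussian tail bound gives
$$\frac{\|\zeta\|}{Kq}\le\frac{23\,\ell\sqrt d\,\tau_i}{\varepsilon_0Kq}\le\frac{\tau_i}{2q\sqrt K}\le\frac{r_i}2+\rho.$$

Each of these events fails with probability $O(e^{-\ell})$ per group, prefix and coordinate, so the total failure probability is at most $\beta$. Thus $\|y_{i+1}-\mu\|\le r_i/2+2\rho=r_{i+1}$. The final error is at most $r_\ell/\sqrt d=\tilde O(1/\sqrt t)$. ∎
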